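# Information Fusion without Ground Truth for Discrete Systems with Arbitrary Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a system whose parameters take finitely many values and obey a law, which may be any relation among them. Each parameter has one sensor with an unknown error matrix of full column rank, and the sensors are conditionally independent. The actual parameter values are never observed. We ask when the law and the readings determine the error distributions, and hence the fuser with the least true error. We attach to every law a combinatorial index $\theta$. For almost all state distributions, readings from more than $\theta$ operating regimes determine the whole system up to a symmetry of the law, at any noise level. One regime suffices for many laws, and with at least $2\theta$ regimes the law itself is recovered as the sparsest explanation. If $\theta=\infty$, no number of regimes suffices for sensors with positive error matrices. Over all laws with $q$ levels per parameter, the threshold $\theta$ is optimal up to the factor $1-1/q$. We also give a finite sample guarantee and, for conservation laws, an exact criterion and a solution by linear algebra.

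**Keywords and Phrases:** Physical laws, sensor fusion, identifiability, sparse tensor decompositions, finite sample results.

## 1 Introduction

We consider a system that can be observed only through imperfect sensors. Their errors may be systematic, random and large, and there is no reference instrument. What is known is a law that the actual parameters satisfy. Rao, Reister and Barhen [13, 14] proposed to use this law in place of training data, by choosing the fuser that violates it least. Their aim was to match a fuser designed with full knowledge of the error distributions, even for discontinuous laws. The guarantees they state concern the violation, and not the distance to the actual values. They point out in [13] that the errors of different parameters can cancel, and expect this to be rare for complicated laws with many parameters. The underlying question remains: *which laws carry enough information to replace ground truth?*

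Answers are known under structural assumptions, such as unknown gains and offsets [2] or additive noise [7]. Physical constraints are also used for calibration in practice [16]. For discrete parameters with arbitrary error distributions, the standard results require three conditionally independent views of the hidden state. This is the setting of the Dawid–Skene model [6], of Kruskal's theorem [10] and its statistical applications [1], and of denoising from several copies [11, 12]. It is typified by the law $p_1=p_2=p_3$. A general law with one sensor per parameter does not provide such views. Algebraically, the problem is the uniqueness of a Tucker decomposition whose core has prescribed zeros. This has been studied for particular small patterns [9], and its one-factor analogue is sparse dictionary recovery [18]. We are not aware of an earlier condition that covers arbitrary patterns with an asymptotically optimal threshold.

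In this paper we answer the question for parameters with finitely many levels and conditionally independent sensors of full column rank. Let parameter $i$ have $q_i$ levels. Let $d_i$ be the least number of settings of the other parameters that allow one given level and forbid another. The index of the law is $\theta=\sum_i q_i/d_i$. We show the following.

1. For almost all state distributions, $r>\theta$ operating regimes determine all error distributions, up to a symmetry of the law. If $r\ge 2\theta$, the law need not be known (Theorem 1).
2. If $\theta=\infty$, sensors with positive error matrices are never determined. Among laws with $q$ levels per parameter, some need $(1-1/q)\theta$ regimes (Theorem 2).
3. For a known law in the setting of item 1, once the labels of the levels are fixed, $O(\epsilon^{-2}\ln(e/\delta))$ readings per regime give a fuser whose true error is within $\epsilon$ of optimal with probability $1-\delta$. The constant depends on the system (Theorem 3).
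4. For conservation laws with positive state distribution and error matrices, one rank test decides identifiability. When it succeeds, least violation over a suitable fuser class yields exactly the conditional means of the conserved quantities (Theorem 4).

Thus a discrete law can replace ground truth, given enough generic regimes, exactly when all $d_i\ge1$. No smoothness, monotonicity, unbiasedness or small-noise condition is involved.

We formulate the problem in Section 2. Arbitrary laws are treated in Section 3, and conservation laws in Section 4.

## 2 Discrete Systems and Laws

The state is $p=(p_1,\dots,p_n)$, where $p_i$ belongs to a set $A_i\subset\mathbb R$ of $q_i\ge2$ *levels*. Let $A=A_1\times\dots\times A_n$. A law $L[p]=0$ enters only through its set of allowed states
$$V=\{p\in A: L[p]=0\},$$
which we also call the law. Any subset of $A$ is permitted, provided that each level occurs in some allowed state.

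Sensor $i$ returns one of $m_i$ readings. It returns $y_i$ with probability $K_i(y_i\mid p_i)$, independently of the other sensors given $p$. A reading may be the joint output of several correlated instruments for $p_i$. The sensor is *regular* if the $m_i\times q_i$ matrix $K_i$ has rank $q_i$. It is *positive* if all entries of $K_i$ are positive.

The system is observed in $r\ge1$ *regimes* $z=1,\dots,r$, such as sites or seasons. The regime of each observation is known, and the sensors are the same in all regimes. In regime $z$ the state has an unknown distribution $\mu_z$ on $V$, so the readings have distribution
$$P_z(y)=\sum_{p\in V}\mu_z(p)\prod_{i=1}^nK_i(y_i\mid p_i).\tag{2.1}$$
We write this as $P=K\mu$, and call $(K,\mu)$ a *system obeying* $V$. The phrase "almost every $\mu$" refers to Lebesgue measure on the product of the $r$ probability simplices.

A *relabeling* permutes the levels of each parameter, both in $\mu$ and in the columns of $K_i$. It leaves $P$ unchanged. It is a *symmetry* of the law if it maps $V$ onto itself.

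A fuser $f$ maps $(z,y)$ to a compact set of estimates. Given a loss $\ell$ with values in $[0,1]$, continuous in the estimate, its *true error* is
$$E(f)=\frac1r\sum_{z,p,y}\mu_z(p)\prod_iK_i(y_i\mid p_i)\;\ell(f(z,y),p).\tag{2.2}$$
Let $f^*$ minimize $E$ over all fusers. For squared loss it is the conditional mean of $p$.

**Example 1:** Two thermometers are placed in one bath, so that the law is $p_1=p_2$. Suppose that their readings are levels, and that $r=1$. Every $P$ is explained by declaring the first thermometer perfect and taking for $K_2$ the conditional distribution of $y_2$ given $y_1$. It is explained equally well by declaring the second one perfect. Hence no sample reveals which thermometer is better. $\square$

A *context* for parameter $i$ is an assignment $c$ of levels to the other parameters. The *separation numbers* and the *index* of the law are
$$d_i=\min_{a\ne b\in A_i}\#\{c:(a,c)\in V,\ (b,c)\notin V\},\qquad \theta=\sum_{i=1}^n\frac{q_i}{d_i}.\tag{2.3}$$
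The minimum is over ordered pairs, and $\theta=\infty$ if some $d_i=0$.

**Example 2:** Let $n\ge3$ and all $q_i=q$. Suppose that any $n-1$ parameters can be set freely and then determine the remaining one, by a rule that may be completely irregular. Then $d_i=q^{n-2}$ and $\theta=nq^{3-n}$. Thus $\theta<1$ for $n=4$ and $q\ge5$, for $n=5$ and $q\ge3$, and for all $n\ge6$.

Kruskal's condition does not apply here when $m_i=q$. It asks for three groups of sensors whose Kruskal ranks sum to at least $2|V|+2=2q^{n-1}+2$, whereas this sum is at most $q^{n-2}+2q$. $\square$

**Example 3:** Let $n$ units carry loads in $\{0,\dots,q-1\}$. The law requires the total load to lie in a nonempty set $B$ of integers contained in $[q+1,\ n(q-1)-q-1]$, for instance a tolerance band. If $b>a$, the contexts with sum $\max B-a$ allow $a$ and forbid $b$. If $b<a$, those with sum $\min B-a$ do.

Both sums lie in $[2,(n-1)(q-1)-2]$. The number of contexts with a given sum is symmetric and unimodal in that sum, so $d_i\ge\binom{n-1}{2}$. Hence $\theta<1$ for $n\ge2q+3$. $\square$

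**Example 4:** In the boiling law of [13], the phase is a threshold function of the temperature. Two temperature levels on the same side of the threshold are allowed in the same contexts. If there are two such levels, then $\theta=\infty$. $\square$

## 3 Data Fusion Based on Arbitrary Laws

Let $W=V\times\{1,\dots,r\}$. We regard $\mu$ as an element of the space $\mathbb C^W$ of arrays on $A\times\{1,\dots,r\}$ that vanish outside $W$. In general, $\mathbb C^S$ denotes the coordinate subspace indexed by $S$. An array has *full rank* if, for each $i$, its flattening into a matrix with rows indexed by $A_i$ has rank $q_i$.

The group $G=\prod_i GL_{q_i}(\mathbb C)$ acts on arrays, with $g_i$ acting on index $i$. An element $g$ is *monomial* if each $g_i$ is a permutation matrix times a diagonal matrix. We say that $(V,r)$ has the *uniqueness property* if there is a proper algebraic subset $Z\subset\mathbb C^W$ such that
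$$\mu\in\mathbb C^W\setminus Z,\quad g\in G,\quad g\mu\in\mathbb C^W\quad\Longrightarrow\quad g\text{ is monomial}.\tag{3.1}$$

We use the standard facts on dimensions of fibers and generic smoothness of complex algebraic maps [8]. All exceptional algebraic sets below can be taken invariant under rescaling each $\mu_z$ separately. They therefore meet the product of simplices in a null set.

**Theorem 1** *Let $V$ be a law with $\theta<\infty$. For almost every $\mu$, the following hold simultaneously for all regular sensors $K$.*

*(i) If $r>\theta$, every system that obeys $V$ and produces $P=K\mu$ is obtained from $(K,\mu)$ by a symmetry of $V$.*

*(ii) If $r\ge2\theta$, every system on $A$ that produces $P$ and uses at most $|V|$ states in total is a relabeling of $(K,\mu)$.*

*Furthermore, $(V,r)$ has the uniqueness property whenever $r>\theta$.*

**Proof:** In case (i), put $V'=V$ and $\lambda=\theta/r$. In case (ii), fix any of the finitely many $V'\subset A$ with $|V'|\le|V|$, and put $\lambda=\frac2r\sum_i(q_i-1)/d_i$. In both cases $\lambda<1$. Let $W'=V'\times\{1,\dots,r\}$ and $Q=\sum_iq_i$.

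For $g\in G$, let $R(g)$ be the codimension in $\mathbb C^W$ of $\{\mu\in\mathbb C^W:g\mu\in\mathbb C^{W'}\}$. We show below that, for every integer $R\ge0$,
$$\dim\{g:R(g)\le R\}\le Q+\lambda R,\qquad\text{and}\qquad R(g)=0\ \Rightarrow\ g\text{ is monomial}.\tag{3.2}$$

Assume this for now, and let $R\ge1$. The pairs $(g,\mu)$ with $R(g)=R$ and $g\mu\in\mathbb C^{W'}$ form a constructible set of dimension at most $Q+\lambda R+|W|-R$. This set is preserved by multiplying the $g_i$ on the left by invertible diagonal matrices. Hence every nonempty fiber of its projection to $\mu$ has dimension at least $Q$. The image thus has dimension at most $|W|-(1-\lambda)R<|W|$.

Let $Z$ be the union of the Zariski closures of these finitely many images. For $\mu\notin Z$, the relation $g\mu\in\mathbb C^{W'}$ forces $g$ to be monomial. In case (i) this is (3.1).

Such a $\mu$ has full rank. Otherwise some row vector $v^T\ne0$ annihilates its $i$th flattening, and a suitable non-monomial matrix $g_i=I+uv^T$ fixes $\mu$, contrary to (3.1).

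Now let $K\mu=K'\mu'$ with $\mu'\in\mathbb C^{W'}$. The $i$th flattening of $P$ has the same column space as $K_i$, and this space lies in the range of $K_i'$. Since $K'_i$ has only $q_i$ columns, it is regular and $K_i=K_i'g_i$ with $g_i$ invertible. Then $\mu'=g\mu$, so $g$ is monomial. The columns of $g_i$ sum to one, so $g_i$ is a permutation matrix. When $V'=V$ and $\mu$ is positive on $W$, these permutations preserve $V$. This proves (i) and (ii).

It remains to establish (3.2). Fix $i$, and write $q=q_i$ and $\gamma=g_i$. From now on a context $c$ includes the regime. Let $S_c=\{a:(a,c)\in W\}$. For each ordered pair $a\neq b$, at least $rd_i$ contexts have $a\in S_c$ and $b\notin S_c$.

*Step 1: Removing the other sensors.* Let $h$ be the invertible map by which the $g_j$, $j\ne i$, act on functions of $c$. Put
$$W'_a=\{c:(a,c)\in W'\},\qquad U_a=h^{-1}\mathbb C^{W'_a}.$$
Applying $\gamma$ on index $i$ identifies $\{\mu\in\mathbb C^W:g\mu\in\mathbb C^{W'}\}$ with the intersection of
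$$\mathcal A=\bigoplus_c\gamma\mathbb C^{S_c}\otimes e_c\qquad\text{and}\qquad\mathcal B=\bigoplus_ae_a\otimes U_a .$$

We pass to leading positions, a device used for tensors in [17]. Number the contexts so that $w_c=|S_c|$ is nondecreasing. The *leading positions* of a subspace are the first nonzero positions of its nonzero vectors, and their number equals its dimension. Let $J_a$ be the set of leading positions of $U_a$, and let $T_c=\{a:c\in J_a\}$. Then $\sum_c|T_c|=|W'|$.

Let $D_\tau$ multiply the $j$th context coordinate by $\tau^j$. An echelon basis shows that $D_\tau U_a\to\mathbb C^{J_a}$ as $\tau\to0$. Hence $(I\otimes D_\tau)\mathcal B$ tends to $\bigoplus_c\mathbb C^{T_c}\otimes e_c$, while $\mathcal A$ is invariant under $I\otimes D_\tau$. The dimension of the intersection cannot decrease in the limit. Put
$$k_c=\dim(\gamma\mathbb C^{S_c}\cap\mathbb C^{T_c}),\qquad u_c=|S_c|-k_c,\qquad v_c=|T_c|-k_c .$$
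If $R(g)\le R$, then $\sum_ck_c\ge|W|-R$. Since $|W'|\le|W|$, we obtain
$$\sum_cv_c\le\sum_cu_c\le R.\tag{3.3}$$

If $R=0$, then $\gamma\mathbb C^{S_c}=\mathbb C^{T_c}$ for all $c$. Since $d_i\ge1$, the sets $S_c$ that contain $a$ intersect in $\{a\}$. The line through $\gamma e_a$ is therefore an intersection of coordinate subspaces, and so is a coordinate line. This proves the second part of (3.2).

*Step 2: A dimension bound.* Call the list $(T_c,k_c)_c$ a *type*. There are finitely many types. For a fixed type, let $\Gamma$ be the locally closed set of all $\gamma\in GL_q(\mathbb C)$ with $\dim(\gamma\mathbb C^{S_c}\cap\mathbb C^{T_c})=k_c$ for every $c$.

For $\gamma\in\Gamma$, the space $\gamma\mathbb C^{S_c}$ is specified by a $k_c$-dimensional subspace of $\mathbb C^{T_c}$, together with a $u_c$-dimensional subspace of the quotient of $\mathbb C^q$ by it. It thus ranges over a set of dimension at most
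$$N_c=k_cv_c+u_c(q-w_c).$$

Take a general point $\gamma$ of a component of $\Gamma$ of largest dimension. Write the tangent space there as $\gamma\mathcal T$, where $\mathcal T$ is a space of $q\times q$ matrices. The derivative of $\gamma\mapsto\gamma\mathbb C^{S_c}$ in the direction $\gamma X$ vanishes exactly when the block $(X_{ba})_{b\notin S_c,\,a\in S_c}$ vanishes. Hence at most $N_c$ entries of this block are linearly independent as functionals on $\mathcal T$.

Choose $\dim\Gamma$ matrix entries that are linearly independent on $\mathcal T$. At least $\dim\Gamma-q$ of them are off the diagonal, and each of those lies in at least $rd_i$ blocks. Double counting, as in Shearer's lemma [4], gives
$$rd_i(\dim\Gamma-q)\le\sum_cN_c.\tag{3.4}$$

*Step 3: Bounding the sum.* Consider a type produced in Step 1 by some $g$ with $R(g)\le R$. If $v_c>0$ then $k_c\le q-1$, and if $u_c>0$ then $w_c\ge1$. By (3.3),
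$$\sum_cN_c\le2(q-1)R.\tag{3.5}$$

In case (i) we need a better bound. Since $k_c\le w_c$ and $v_c-u_c=|T_c|-w_c$,
$$\sum_cN_c\le q\sum_cu_c+\sum_cw_c|T_c|-\sum_cw_c^2.\tag{3.6}$$
For an integer $t\ge1$, let $F_t$ be spanned by the $e_c$ with $w_c\ge t$. These contexts form a final segment of the numbering. Hence exactly $\dim(U_a\cap F_t)$ of them belong to $J_a$, and
$$\sum_cw_c|T_c|=\sum_a\sum_{c\in J_a}w_c=\sum_{t\ge1}\sum_a\dim(U_a\cap F_t).$$

Let $I_t$ be the set of leading positions of $hF_t$. The leading positions of $h(U_a\cap F_t)=\mathbb C^{W'_a}\cap hF_t$ lie in $W'_a\cap I_t$. Using $W'=W$, we get
$$\sum_a\dim(U_a\cap F_t)\le\sum_a|W'_a\cap I_t|=\sum_{c\in I_t}w_c\le\sum_{c:\,w_c\ge t}w_c .$$
The last inequality holds because $|I_t|=\dim F_t$, and the right side is the sum of the $\dim F_t$ largest weights. Summing over $t$ gives $\sum_cw_c|T_c|\le\sum_cw_c^2$. Then (3.6) yields
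$$\sum_cN_c\le qR.\tag{3.7}$$

By (3.4), (3.5) and (3.7), the factors $g_i$ of all $g$ with $R(g)\le R$ lie in a set of dimension at most $q_i+q_iR/(rd_i)$ in case (i), and at most $q_i+2(q_i-1)R/(rd_i)$ in case (ii). Adding over $i$ proves (3.2). $\square$

In words, a false set of sensors must cancel exactly on the forbidden states. This imposes more conditions on $\mu$ than the false sensors have degrees of freedom. In Examples 2 and 3 a single regime suffices as soon as $\theta<1$, which gives a precise form to the expectation in [13] about systems with many parameters.

We next show that the conditions cannot be weakened much. A system is *locally ambiguous* if there are different systems arbitrarily close to it that obey $V$ and produce the same $P$. Since there are finitely many relabelings, they do not account for such an ambiguity.

**Theorem 2** *Let the sensors be regular and positive.*

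*(i) If $\theta=\infty$, the system is locally ambiguous for every $r$ and every $\mu$ positive on $W$. Even the mean of some parameter is undetermined.*

*(ii) If $r(|A|-|V|)<\sum_iq_i(q_i-1)$, the system is locally ambiguous for almost every $\mu$.*

*(iii) Let $n$ be even, $q\ge2$, and $d$ an integer with $1\le d\le q^{n-2}$. There is a law with all $q_i=q$ and $\theta=nq/d$ to which (ii) applies whenever $r<(1-1/q)\theta$.*

**Proof:** (i) Some parameter $i$ has levels $a\ne b$ such that every context allowing $a$ also allows $b$. Let $g_i$ be the stochastic matrix that moves a small fraction of the mass from $a$ to $b$, and let $g_j=I$ for $j\neq i$. Then $g\mu$ obeys $V$ and has a different mean of $p_i$. The matrix $K_ig_i^{-1}$ is positive with column sums one, and $(Kg^{-1},g\mu)$ produces $P$.

(ii) Let $G_1$ be the group of real elements of $G$ whose columns sum to one. Its dimension is $\sum_iq_i(q_i-1)$. The map $(g,\nu)\mapsto g\nu$ sends $G_1\times\mathbb R^W$ into a space of smaller dimension, namely $r|A|$. Its rank at $(g,\nu)$ does not depend on $g$, and is maximal for $\nu$ outside a proper algebraic set. By the constant rank theorem, for almost every $\mu$ the fiber through $(I,\mu)$ is locally a manifold of positive dimension. Its other points $(g,\nu)$ near $(I,\mu)$ have $g\ne I$, and give the required systems $(Kg,\nu)$.

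(iii) Identify the levels with $\mathbb Z_q$. The subgroup $\{p:p_1-p_2+\dots-p_n=0\}$ is a union of $q^{n-2}$ cosets of $\{(a,\dots,a)\}$. Forbid $d$ of these cosets and allow all other states. Each level occurs in exactly $d$ forbidden states, and changing one coordinate of a forbidden state makes it allowed. Thus $d_i=d$ and $|A|-|V|=qd$. The condition in (ii) becomes $r<n(q-1)/d=(1-1/q)\theta$. $\square$

These ambiguities affect the fuser. Let $\Lambda_i$ be the diagonal matrix of the levels of $p_i$. The conditional mean of $p_i$, multiplied by $P$, is the array $K\Lambda_i\mu$. For the system $(Kg,g^{-1}\mu)$ it is $K(g_i\Lambda_ig_i^{-1})\mu$. If $\mu$ has full rank, the two agree only when $g_i$ commutes with $\Lambda_i$, and for $g\in G_1$ this means $g_i=I$. No method can then converge to the optimal squared-loss fuser in both systems.

For random laws, Theorems 1 and 2 meet.

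**Corollary 1** *Fix $n\ge3$ and $\beta>0$. Let $r=1$ and all $q_i=q$, and forbid each state independently with probability $\rho=\beta nq^{2-n}$. With probability tending to one as $q\to\infty$, Theorem 1(i) applies if $\beta>1$, and Theorem 2(ii) applies if $\beta<1$.*

**Proof:** Each of the fewer than $nq^2$ counts in (2.3) is binomial with mean $q^{n-1}\rho(1-\rho)=(\beta-o(1))nq$. By Chernoff's bound and a union bound, all of them are $(\beta+o(1))nq$ with probability tending to one. If $\beta>1$, this gives $\theta<1$. The number of forbidden states is likewise $(\beta+o(1))nq^2$, which is below $nq(q-1)$ if $\beta<1$. $\square$

Thus a typical law needs to forbid only about as many states as there are unknown entries in $n$ square sensor matrices.

We now turn to samples. Given $s$ independent observations from each regime, let $\hat P$ be the array of empirical frequencies. The fuser is computed in two steps.

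1. Find a system $(\hat K,\hat\mu)$ obeying $V$ that minimizes the Euclidean norm $\|\hat K\hat\mu-\hat P\|$.
2. Let $\hat f$ minimize (2.2) with $(\hat K,\hat\mu)$ in place of $(K,\mu)$.

A regular sensor has a left inverse $K_i^-$ whose columns sum to one. Indeed, if $H$ is any left inverse and $u$ is any probability vector, then $H+u(\mathbf 1^T-\mathbf 1^TH)$ is one. Let $\kappa=\prod_i\|K_i^-\|$, with Euclidean operator norms, and let $m=\max_im_i$.

**Theorem 3** *Let $(V,r)$ have the uniqueness property, as it does when $r>\theta$. For almost every $\mu$ there is a constant $C$, depending only on $V$, $r$ and $\mu$, such that the following holds for all regular sensors and all $\epsilon,\delta\in(0,1)$. If*
$$s\ge\frac{C\,m\,\kappa^2}{\epsilon^2}\ln\frac e\delta,$$
*then with probability at least $1-\delta$ some symmetry of $V$ brings every $\hat\mu_z$ and every column of every $\hat K_i$ within $\ell_1$ distance $\epsilon/(n+1)$ of its true value. With this labeling,*
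$$E(\hat f)-E(f^*)\le\epsilon .$$

**Proof:** Let $\mathcal V$ be the Zariski closure of the image of the map $\Psi(g,\nu)=g\nu$ on $G\times\mathbb C^W$. It is irreducible. Its singular locus is a proper $G$-invariant algebraic subset, and so cannot contain $\mathbb C^W$. The rank of $\Psi$ at $(g,\nu)$ does not depend on $g$, and generically equals $\dim\mathcal V$.

Hence almost every $\mu$ is positive on $W$, lies outside $Z$, is a smooth point of $\mathcal V$, and makes $\Psi$ a submersion onto $\mathcal V$ at $(I,\mu)$. Fix such a $\mu$. The constants in $O(\cdot)$ depend only on $V$, $r$ and $\mu$. By the implicit function theorem, every point of $\mathcal V$ within a sufficiently small distance $t$ of $\mu$ equals $g\nu$, where
$$g=I+O(t),\qquad \nu=\mu+O(t),\qquad \nu\in\mathbb C^W\setminus Z .$$

Let $\eta=\|\hat K\hat\mu-P\|$, so that $\eta\le2\|\hat P-P\|$. Put $\gamma_i=K_i^-\hat K_i$. The array $\gamma\hat\mu$ lies in $\mathcal V$ and is within $\kappa\eta$ of $\mu$. If $\kappa\eta$ is small, we can therefore write $\gamma\hat\mu=g\nu$ as above. As $\nu$ has full rank, each $\gamma_i$ is invertible. By (3.1), $\gamma=gM$ and $\nu=M\hat\mu$ with $M$ monomial.

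Since $\nu$ has no zeros on $W$, the permutations in $M$ preserve $V$. We relabel so that $M$ is diagonal. The columns of $\gamma_i$ sum to one, so $M=I+O(\kappa\eta)$. Consequently
$$\gamma=I+O(\kappa\eta),\qquad\hat\mu=\mu+O(\kappa\eta).$$

Now apply the $K_j^-$, $j\ne i$, to $\hat K\hat\mu-P$. We have $\|\hat K_i\|\le\sqrt{q_i}$ and $\|K_i^-\|\ge1/\sqrt{q_i}$. It follows that $(\hat K_i-K_i)\mu=O(\kappa\eta)$, where the matrix acts on index $i$. Since $\mu$ has full rank, $\|\hat K_i-K_i\|=O(\kappa\eta)$. All the $\ell_1$ errors in the statement are thus $O(\sqrt m\,\kappa\eta)$.

The expectation of $\|\hat P-P\|$ is at most $\sqrt{r/s}$, and changing one observation changes this norm by at most $\sqrt2/s$. By the bounded differences inequality, with probability at least $1-\delta$,
$$\|\hat P-P\|\le\sqrt{r/s}\,\bigl(1+\sqrt{\ln(1/\delta)}\bigr).$$
For large enough $C$, this makes $\kappa\eta$ small and gives the stated $\ell_1$ bounds.

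In each regime, the estimated and true joint distributions of $(p,y)$ are then within $\ell_1$ distance $\epsilon$. Hence the estimated and true errors of every fuser differ by at most $\epsilon/2$, which proves the last claim. $\square$

If the law has no nontrivial symmetry, the labeling is automatic. Otherwise some convention is unavoidable. For example, suppose that each sensor has a known score in $[0,1]$ whose mean rises by more than $\epsilon$ from each level to the next. Sorting the columns of $\hat K_i$ by their mean score then finds the labeling of Theorem 3.

## 4 Conservation Laws

Let $r=1$, and consider a law of the form
$$V=\Bigl\{p:\sum_i\phi_i(p_i)=0\Bigr\},\tag{4.1}$$
where each $\phi_i:A_i\to\mathbb R$ is one-to-one. Balances of counts or charges have this form. So do product laws such as $f=ma$ with positive levels, after taking logarithms. Changing one coordinate of an allowed state makes it forbidden. Therefore $d_i$ is the least number of allowed states in which a level of $p_i$ occurs.

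For matrices $X=(X_1,\dots,X_n)$, let $X_i\mu$ denote the action of $X_i$ on index $i$, and put $X\cdot\mu=\sum_iX_i\mu$. With $\Phi_i=\operatorname{diag}\phi_i$, the law says that $\Phi\cdot\mu=0$. This link between additive supports and continuous symmetries is familiar for Strassen's tight tensors [5], and it is used in [3] to uncover hidden patterns in tensor data. We show that identifiability is decided by the following rank condition:
$$X\cdot\mu=0\text{ and all }X_i\text{ have zero diagonal}\quad\Longrightarrow\quad X=0.\tag{4.2}$$

When $P$ is positive, we also consider the fusers
$$f_i^X(y)=\frac{(X_iP)(y)}{P(y)},\qquad X_i\in\mathbb R^{m_i\times m_i},\tag{4.3}$$
as estimates of $\phi_i(p_i)$. Conditional means have this form when the sensor is known [15]. Here the matrices $X_i$ are found from the law.

**Theorem 4** *Let $V$ be as in (4.1), let $\mu$ be positive on $V$, and let the sensors be regular.*

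*(i) If (4.2) holds, then $P$ determines the system up to a symmetry of $V$. A relabeling of the system is computed from $P$ by solving one linear system and $n$ eigenvector problems. If $P$ is positive, the fusers (4.3) with zero violation, $\sum_if_i^X\equiv0$, are exactly*
$$f_i(y)=\mathbf E[\psi_i(p_i)\mid y],\qquad\text{where }\ \sum_i\psi_i(p_i)=0\text{ on }V .$$

*(ii) If (4.2) fails and the sensors are positive, the system is locally ambiguous.*

*(iii) If $\sum_i1/d_i\le1$, then (4.2) holds for almost every $\mu$, and $(V,1)$ has the uniqueness property.*

**Proof:** (i) The diagonal parts of $X$ contribute to $X\cdot\mu$ only on $V$, and the off-diagonal parts only outside $V$. Under (4.2), the solutions of $X\cdot\mu=0$ are therefore $X_i=\operatorname{diag}\psi_i$ with $\sum_i\psi_i(p_i)=0$ on $V$.

If $g\mu\in\mathbb C^V$, then $\Phi\cdot g\mu=0$, so each $g_i^{-1}\Phi_ig_i$ is diagonal. As $\Phi_i$ has distinct eigenvalues, $g$ is monomial. Also $\mu$ has full rank, since the rows of each flattening have disjoint nonempty supports. Uniqueness follows as in Theorem 1.

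Now let $X\cdot P=0$. On index $i$, apply a matrix whose kernel is the range of $K_i$. This annihilates every $X_jP$ with $j\ne i$, and hence $X_iP$. So $X_i$ preserves the range of $K_i$, say $X_iK_i=K_i\tilde X_i$, and then $\tilde X\cdot\mu=0$. The solutions of $X\cdot P=0$ are thus exactly the $X$ with
$$X_iK_i=K_i\operatorname{diag}\psi_i,\qquad\sum_i\psi_i(p_i)=0\text{ on }V.$$
By Bayes' formula, $f_i^X$ is then the stated conditional mean.

The choice $\psi=\phi$ is allowed, so every $\psi_i$ is one-to-one for almost every solution. Restrict such an $X_i$ to the column space of the $i$th flattening of $P$. Its eigenvectors, scaled to have sum one, are the columns of $K_i$. Applying left inverses to $P$ gives $\mu$.

(ii) Take a real $X\ne0$ with zero diagonals and $X\cdot\mu=0$. The matrices $g_i=\exp(tX_i)$ satisfy $g\mu=\mu$. Let $D_i$ be the diagonal matrix of column sums of $g_i$. For small $t\ne0$, the pair $(KgD^{-1},D\mu)$ is a different system that obeys $V$ and produces $P$.

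(iii) Give the entry $(a,b)$ of $X_i$ the degree $\phi_i(a)-\phi_i(b)$. The part of $X$ of degree $k$ contributes to $X\cdot\mu$ only where $\sum_i\phi_i(p_i)=k$. So if (4.2) fails, it fails for some $X\ne0$ of a single degree $k\ne0$. Each $X_i$ then has at most one nonzero entry in each row and column. Fix the positions of these entries. Let $B_i$ be the set of nonzero columns of $X_i$, and let $R$ be the rank of $\mu\mapsto X\cdot\mu$ on $\mathbb C^V$.

Conjugation on index $i$ by $\operatorname{diag}(t^{\phi_i(a)})$, $t>0$, preserves $\mathbb C^V$ and the rank $R$. It multiplies $X_i$ by $t^k$ and leaves the other $X_j$ unchanged. Dividing by $t^k$ and letting $t^k\to\infty$ shows that $R$ is at least the rank of $X_i$ alone on $\mathbb C^V$. That is,
$$R\ge\#\{p\in V:p_i\in B_i\}\ge d_i|B_i|.\tag{4.4}$$

It follows that $\sum_i|B_i|\le R$. Up to a common scalar, the $X$ with the given positions form a family of dimension $\sum_i|B_i|-1$. Each has a kernel of codimension at least $\sum_i|B_i|$. The union of these kernels, over the finitely many choices of positions, therefore lies in a proper algebraic subset of $\mathbb C^V$. Outside this subset (4.2) holds, and the argument in (i) gives (3.1). $\square$

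**Example 5:** The law $p_1=p_2=p_3$ has the form (4.1), with generic $\phi_1,\phi_2$ and $\phi_3=-\phi_1-\phi_2$. For $a\ne b$, the entry of $X\cdot\mu$ at $(a,b,b)$ is $X_1(a,b)\mu(b,b,b)$, and similarly for the other indices. So (4.2) holds for every positive $\mu$. The classical theorem on three regular sensors is thus a special case of Theorem 4. $\square$

**Example 6:** Two flows $p_1,p_2\in\{0,\dots,q-1\}$, with $q\ge4$, merge into $p_3=p_1+p_2$. Each of the three lines has one uncalibrated counter.

In (4.4) we have $R\ge q|B_1|$ and $R\ge q|B_2|$. Since $k\ne0$, the set $B_3$ omits one of the two extreme levels of $p_3$. Every non-extreme level occurs in at least two states, so $R\ge2|B_3|-1$. Hence $\sum_i|B_i|\le R+\frac12$, and by integrality $\sum_i|B_i|\le R$. The proof of (iii) applies, and all three counters are determined, up to a symmetry, for almost every distribution of the inflows.

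The solutions of $\psi_1(a)+\psi_2(b)+\psi_3(a+b)=0$ are affine, with slopes $\alpha,\alpha,-\alpha$. So every nonconstant fuser (4.3) with zero violation is the conditional mean, up to the choice of scale and origins.

The exceptional set does matter. Let the inflows be independent, with positive distributions $\pi_1$ and $\pi_2$. Then (4.2) is violated by the matrices whose only nonzero entries are
$$X_j(a,a-1)=a\,\frac{\pi_j(a)}{\pi_j(a-1)}\quad(j=1,2),\qquad X_3(t-1,t)=-t .$$
Indeed, the entry of $X\cdot\mu$ at $(a,b,a+b-1)$ is $(a+b-(a+b))\pi_1(a)\pi_2(b)=0$. With positive counters, calibration is therefore impossible for independent inflows, although it is possible for almost all dependent ones. $\square$

## 5 Conclusions

We determined which laws on finitely many levels can replace ground truth for regular, conditionally independent sensors, given enough generic regimes. They are the laws in which, for any two levels of a parameter, some context allows the first and forbids the second. More than $\theta$ regimes suffice, and this bound is optimal up to the factor $1-1/q$ over laws with $q$ levels. Once the labels are fixed, the fuser with the least true error can be learned from the readings alone.

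Several questions remain. Individual laws may need fewer than $\theta$ regimes, as conservation laws show. The constant $C$ in Theorem 3 is not explicit, and it would be useful to bound it for randomly chosen state distributions. We also do not know an efficient algorithm for the least squares step under a general law.
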